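\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An Elementary Proof of the Deterministic Equivalent for the RZF Downlink Rate in Dense Clustered Cell-Free Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic equivalents allow the ergodic downlink rate of a clustered cell-free network to be evaluated without simulating the fading. Niu, Hao, Wu and Wang recently derived such an equivalent for regularized zero-forcing (RZF) precoding. Their proof imports a convergence theorem for Gram matrices with a variance profile and differentiates a limit in the spectral parameter. In this paper, we give a short, self-contained proof that needs neither step. One block inversion produces approximate versions of all the fixed-point equations, and Jensen's inequality with a maximum principle bounds the distance to their exact solution. We work in the original regime: a fixed number of subnetworks, bounded gains, and antenna ratios, powers and regularization parameters bounded away from zero and infinity. We also make explicit that the average gain inside each subnetwork is bounded below. This is automatic in a bounded coverage area, and an example shows that the formula can fail without it. Under these conditions the error is $O(N_{\min}^{-1/2})$, where $N_{\min}$ is the smallest number of antennas in a subnetwork.
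\end{abstract}

\begin{IEEEkeywords}
clustered cell-free networks, downlink rate, deterministic equivalent, variance profile, Jensen's inequality
\end{IEEEkeywords}

\section{Introduction}

Dense wireless networks benefit from cooperation among base stations (BSs), but cooperation across a whole network is costly. A clustered cell-free network therefore confines joint transmission to disjoint subnetworks~\cite{wang2023}. Designing one requires many evaluations of the ergodic rate, and under regularized zero-forcing (RZF) precoding~\cite{peel2005} each Monte Carlo sample costs a large matrix inversion.

Random matrix theory replaces the sampling by fixed-point equations~\cite{hln2007,hln2008}, as was done for the RZF broadcast channel in~\cite{wagner2012}. For clustered cell-free networks, Niu, Hao, Wu and Wang~\cite[Theorem~1]{sere} obtained an explicit rate approximation whose error vanishes as the subnetworks grow. They reduce the rate to diagonal entries of resolvents and squared resolvents. The limits of the former are identified through~\cite[Lemma~2.4]{hln2008}, and so depend on the Stieltjes-transform theory of~\cite{hln2007}. The limits of the latter are found by differentiation, which requires a limit and a derivative to be exchanged.

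Other routes to such resolvent estimates are known. The analysis of~\cite{hln2007} was extended to resolvent diagonals in~\cite{bigot2024}, and a local law for Gram matrices was proved in~\cite{aek2017}. Non-asymptotic moment bounds for general real matrices with independent columns appear in~\cite{louart}, where products of two resolvents are reached through a matrix-valued spectral parameter and Cauchy's formula. However, these works develop much more than the rate problem needs, since the rate involves a single negative spectral parameter in each subnetwork.

In this paper, we prove the theorem of~\cite{sere} by working at that parameter only. The key observation concerns the ratios of the diagonal resolvent entries to their predicted values. Up to a small error, the reciprocal of each ratio is an average of all the ratios and the number $1$, with \emph{deterministic} weights. A convex function that is invariant under $x\mapsto1/x$ turns this into a contraction in mean square, which proves concentration and identifies the limit at once. The same weights control the squared resolvents. No random matrix limit theorem, complex analysis or differentiation of a limit is used. We obtain the formula of~\cite{sere} with an error bound, under assumptions (A1) and (A2) below. Assumption (A2), a lower bound on average gains, is not stated in~\cite{sere}. It holds in any bounded coverage area, and Section~\ref{sec:scope} shows that it cannot simply be deleted.

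Several ingredients are borrowed. The reduction to diagonal entries and, up to scaling, the stabilized variables come from~\cite{sere}. Block linearization and the removal of one row are standard; see, e.g.,~\cite{aek2017}. Our second approximate equation is a variant of the $T$-equation of~\cite{ekyy2013}, and our weights form the operator used for stability in~\cite{qve}. Contraction in a ratio distance goes back to~\cite{thompson1963}, and a related contraction is used for deterministic equivalents in~\cite{louart}. Taking moments of a convex function of a hyperbolic distance is an idea from the Anderson model on trees~\cite{fhs,klw}. Our contribution is to combine these ideas into a short and complete proof.

\section{System Model}

We adopt the model of~\cite{sere}. There are $M$ subnetworks, and subnetwork $n$ has $K_n$ single-antenna users, $N_n$ transmit antennas and power budget $P_n$. The noise power is $N_0>0$.

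\subsection{Signal Model}

The row vector $\mathbf g_k^{m,n}\in\mathbb C^{1\times N_n}$ is the channel from subnetwork $n$ to user $k$ of subnetwork $m$. Its $j$-th entry is $\mathcal{CN}(0,\theta^{m,n}_{k,j})$, and all channel entries in the network are independent. The gains $\theta^{m,n}_{k,j}$ are deterministic. In~\cite{sere} they are given by a bounded, positive, nonincreasing function of distance that is constant near zero and vanishes at infinity.

Let $\mathbf G^n\in\mathbb C^{K_n\times N_n}$ have rows $\mathbf g_k^{n,n}$. For a regularization parameter $\alpha_n>0$, put
\begin{equation*}
\mathbf F^n=\mathbf G^{n\dagger}(\mathbf G^n\mathbf G^{n\dagger}+N_n\alpha_n\mathbf I)^{-1},\quad
t_n=\tr(\mathbf F^n\mathbf F^{n\dagger}).
\end{equation*}
The RZF precoder is $\xi_n\mathbf F^n$, where $\xi_n^2=P_n/t_n$.

\subsection{Achievable Rate}

Fix user $k$ of subnetwork $m$. Its desired signal and its interference are described by
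\begin{gather*}
D_k=|[\mathbf G^m\mathbf F^m]_{kk}|^2,\qquad
I_k=\sum_{j\ne k}|[\mathbf G^m\mathbf F^m]_{kj}|^2,\\
J_n=\mathbf g_k^{m,n}\mathbf F^n\mathbf F^{n\dagger}\mathbf g_k^{m,n\dagger}\qquad(n\ne m).
\end{gather*}
The signal-to-interference-plus-noise ratio is
\begin{equation}\label{eq:sinr}
\gamma_k=\frac{D_k}{I_k+\frac{t_m}{P_m}\Bigl(N_0+\sum_{n\ne m}P_nJ_n/t_n\Bigr)},
\end{equation}
and the ergodic rate is $R_k=\mathbb E\log_2(1+\gamma_k)$.

\section{Element-Wise Deterministic Equivalent Analysis}

This section states two lemmas about a single subnetwork and deduces the rate approximation from them. The subnetworks may grow at unrelated speeds, subject to the following conditions.
\begin{itemize}
\item[(A1)] $M$ and $N_0$ are fixed. The numbers $N_n/K_n$, $\alpha_n$ and $P_n$ lie in a fixed compact subset of $(0,\infty)$, and all gains are at most a constant $\theta_{\max}$.
\item[(A2)] For a constant $\theta_0>0$ and every $n$, we have $\sum_{i,j}\theta^{n,n}_{i,j}\ge\theta_0K_nN_n$.
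\end{itemize}
Throughout, $C$ denotes a constant that depends only on the constants in these conditions and may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|U\|_{L^2}=(\mathbb E|U|^2)^{1/2}$. In a subnetwork with $N$ antennas, $U\simeq U'$ means $\|U-U'\|_{L^2}\le CN^{-1/2}$.

We need one variance computation. Let $\mathbf x\in\mathbb C^{1\times d}$ have independent $\mathcal{CN}(0,v_j)$ entries, and let $\mathbf B$ be any fixed $d\times d$ matrix. The variables $x_j\bar x_l-v_j\delta_{jl}$ are orthogonal in $L^2$, with squared norms $v_jv_l$. Since $\sum_{j,l}|B_{jl}|^2\le d\|\mathbf B\|^2$, it follows that
\begin{equation}\label{eq:quad}
\Bigl\|\mathbf x\mathbf B\mathbf x^\dagger-\sum_jv_jB_{jj}\Bigr\|_{L^2}\le\sqrt d\,\|\mathbf B\|\max_jv_j .
\end{equation}

Now consider one subnetwork and drop its index. Put $\mathbf X=\mathbf G/\sqrt{N\alpha}$ and
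\begin{equation*}
\mathbf Z=\begin{bmatrix}\mathbf 0&\mathbf X\\-\mathbf X^\dagger&\mathbf 0\end{bmatrix},\qquad
\mathbf T=(\mathbf I+\mathbf Z)^{-1}.
\end{equation*}
As $\mathbf Z$ is skew-Hermitian, $\mathbf T$ exists and $\|\mathbf T\|\le1$. With $\mathbf A=(\mathbf I+\mathbf X\mathbf X^\dagger)^{-1}$ and $\tilde{\mathbf A}=(\mathbf I+\mathbf X^\dagger\mathbf X)^{-1}$, multiplication by $\mathbf I+\mathbf Z$ verifies that
\begin{equation}\label{eq:T}
\mathbf T=\begin{bmatrix}\mathbf A&-\mathbf X\tilde{\mathbf A}\\ \mathbf X^\dagger\mathbf A&\tilde{\mathbf A}\end{bmatrix}.
\end{equation}
For $1\le i,j\le K+N$, define
\begin{equation*}
a_i=T_{ii},\qquad b_i=\sum_{l\le K}|T_{il}|^2,\qquad s_{ij}=\mathbb E|Z_{ij}|^2 .
\end{equation*}
Then $0<a_i\le1$ and $0\le b_i\le1$. For $i\le K$ and $j\le N$ we have $s_{i,K+j}=s_{K+j,i}=\theta_{i,j}/(N\alpha)$, and the other variances vanish. By (A1), we can fix a constant $c>0$ such that
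\begin{equation}\label{eq:c}
1+\sum_js_{ij}\le1/c\qquad\text{for all }i.
\end{equation}
Finally, let $\chi_i=1$ for $i\le K$ and $\chi_i=0$ otherwise.

\begin{lemma}\label{lem:approx}
Under (A1), for every $i$ there are errors $\varepsilon_i\simeq0$ and $\varepsilon_i'\simeq0$ such that
\begin{align}
1/a_i&=1+\sum_js_{ij}a_j+\varepsilon_i,\label{eq:a}\\
b_i&=a_i^2\Bigl(\chi_i+\sum_js_{ij}b_j+\varepsilon_i'\Bigr).\label{eq:b}
\end{align}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:approx}.
\end{IEEEproof}

The second lemma shows that deleting the errors changes the solution only slightly.

\begin{lemma}\label{lem:stable}
Under (A1), the equations
\begin{align}
1/p_i&=1+\sum_js_{ij}p_j,\label{eq:p}\\
q_i&=p_i^2\Bigl(\chi_i+\sum_js_{ij}q_j\Bigr),\label{eq:q}
\end{align}
for $1\le i\le K+N$, have exactly one solution with all $p_i>0$. It satisfies $c\le p_i\le1$ and $p_i^2\chi_i\le q_i\le1/c$. Moreover, $a_i\simeq p_i$ and $b_i\simeq q_i$ for every $i$.
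\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:stable}.
\end{IEEEproof}

Restoring the subnetwork index as a superscript, set
\begin{gather*}
\bar D_k=(1-p_k^m)^2,\qquad \bar I_k=q_k^m-(p_k^m)^2,\\
\bar t_n=\sum_{j=1}^{N_n}\frac{q^n_{K_n+j}}{N_n\alpha_n},\qquad
\bar J_n=\sum_{j=1}^{N_n}\frac{\theta^{m,n}_{k,j}\,q^n_{K_n+j}}{N_n\alpha_n}.
\end{gather*}
Let $\bar\gamma_k$ be \eqref{eq:sinr} evaluated at these quantities, and let $\bar R_k=\log_2(1+\bar\gamma_k)$. This is exactly the approximation of~\cite{sere}. Indeed, in terms of the variables used there, the substitution
\begin{equation*}
\mathbf p=(\alpha\boldsymbol\phi,\ \alpha\boldsymbol\psi),\qquad
\mathbf q=(\alpha^2\boldsymbol\lambda,\ \alpha\boldsymbol\psi-\alpha^2\boldsymbol\mu)
\end{equation*}
turns \eqref{eq:p}--\eqref{eq:q} into the fixed-point system \cite[(22)--(25)]{sere} at $z=-\alpha$. With $\bar\xi_n^2=P_n/\bar t_n$, it turns the definitions above into \cite[(17)--(21)]{sere}.

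\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $N_{\min}=\min_{1\le n\le M}N_n$. For every user,
\begin{equation*}
|R_k-\bar R_k|\le\mathbb E\bigl|\log_2(1+\gamma_k)-\bar R_k\bigr|\le CN_{\min}^{-1/2}.
\end{equation*}
In particular, $R_k-\bar R_k\to0$ as $N_1,\dots,N_M\to\infty$.
\end{theorem}
\begin{IEEEproof}
We read the terms of \eqref{eq:sinr} from the matrices $\mathbf T$, approximate them by Lemma~\ref{lem:stable}, and then pass to the rate.

\subsubsection{Reformulation}
In each subnetwork, $\mathbf A=\mathbf I-\mathbf G\mathbf F$ and $\mathbf X^\dagger\mathbf A=\sqrt{N\alpha}\,\mathbf F$. These are the two left blocks in \eqref{eq:T}, so
\begin{gather*}
D_k=(1-a_k^m)^2,\qquad I_k=b_k^m-(a_k^m)^2,\\
[\mathbf F^n\mathbf F^{n\dagger}]_{jj}=\frac{b^n_{K_n+j}}{N_n\alpha_n},\qquad
\|\mathbf F^n\mathbf F^{n\dagger}\|\le\frac1{N_n\alpha_n}.
\end{gather*}
By (A2), $\mathbf G^n\ne\mathbf 0$ and hence $t_n>0$ almost surely.

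\subsubsection{Approximation of $D_k$, $I_k$, $t_n$ and $J_n$}
For $n\ne m$, the vector $\mathbf g_k^{m,n}$ is independent of $\mathbf F^n$. Applying \eqref{eq:quad} conditionally on $\mathbf F^n$ gives $J_n\simeq\sum_j\theta_{k,j}^{m,n}[\mathbf F^n\mathbf F^{n\dagger}]_{jj}$. Lemma~\ref{lem:stable} and the triangle inequality now yield
\begin{equation}\label{eq:terms}
D_k\simeq\bar D_k,\quad I_k\simeq\bar I_k,\quad t_n\simeq\bar t_n,\quad J_n\simeq\bar J_n,
\end{equation}
with $N=N_m$ in the first two relations and $N=N_n$ in the others. By the same lemma, the barred quantities lie in $[0,C]$. Inserting $c\le p_{K+j}\le1$ and the bounds $c^2\le q_i\le1/c$ for $i\le K$ into equation \eqref{eq:q} for $q_{K+j}$, and summing over $j$, we get
\begin{equation}\label{eq:tbar}
c^4\,\frac{\sum_{i,j}\theta^{n,n}_{i,j}}{(N_n\alpha_n)^2}\le\bar t_n\le\frac1c\,\frac{\sum_{i,j}\theta^{n,n}_{i,j}}{(N_n\alpha_n)^2}.
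\end{equation}
By (A1) and (A2), there is thus a constant $\tau>0$ with $\bar t_n\ge2\tau$ for all $n$.

\subsubsection{Approximation of the ergodic rate}
Collect the random quantities in \eqref{eq:terms} into a nonnegative vector $\mathbf V$ and their equivalents into $\bar{\mathbf V}$. Put
\begin{equation*}
\Delta=\|\mathbf V-\bar{\mathbf V}\|,\qquad Y=|\log_2(1+\gamma_k)-\bar R_k|.
\end{equation*}
By \eqref{eq:terms}, $\mathbb E\Delta\le CN_{\min}^{-1/2}$. We have $D_k\le1$, and the Cauchy--Schwarz inequality gives $D_k\le\|\mathbf g_k^{m,m}\|^2t_m$. Hence
\begin{equation}\label{eq:crude}
\gamma_k\le\frac{P_m}{N_0}\min\bigl\{1/t_m,\ \|\mathbf g_k^{m,m}\|^2\bigr\}.
\end{equation}
Likewise $0\le\bar\gamma_k\le P_m/(N_0\bar t_m)\le C$.

On the event $\{t_m\ge\tau\}$ we claim that $Y\le C\Delta$. If $\Delta>\tau$, this holds because $Y\le C$ by \eqref{eq:crude}. If $\Delta\le\tau$, every denominator in \eqref{eq:sinr} is bounded below along the segment from $\bar{\mathbf V}$ to $\mathbf V$, and all coordinates are bounded there. The mean value theorem then gives the claim.

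The remaining event $\mathcal E=\{t_m<\tau\}$ has probability at most $C/N_m$, by \eqref{eq:terms} and Chebyshev's inequality. Also, $\mathbb E\gamma_k\le CN_m$ by \eqref{eq:crude}, and $\ln(1+\gamma_k)\le2\ln N_m+\gamma_k/N_m^2$. Therefore $\mathbb E[Y\mathbf 1_{\mathcal E}]\le C(1+\ln N_m)/N_m$. Adding the two contributions gives $\mathbb EY\le CN_{\min}^{-1/2}$.
\end{IEEEproof}

\section{Scope of the Assumptions}\label{sec:scope}

Condition (A1) is the large-system RZF regime of~\cite[Theorem~1]{sere}. The zero-forcing limit $\alpha_n\to0$, which~\cite{sere} discusses separately, is not treated here. Condition (A2) allows individual gains to vanish. It holds for every placement of users and BSs in a fixed bounded region, such as the square simulated in~\cite{sere}. By \eqref{eq:tbar}, it says precisely that the normalization factors $\bar\xi_n$ stay bounded.

Without any such condition, $R_k-\bar R_k$ need not tend to zero. Take $M=1$ and $K=N$, with $\alpha$ and $P_1$ fixed. Let $\theta_{1,1}=\theta_{\max}$ and let all other gains be zero. Then $\gamma_1=\rho|h|^2$, where $h\sim\mathcal{CN}(0,1)$ and $\rho=P_1\theta_{\max}/N_0$. So $R_1$ does not depend on $N$, and it exceeds $2$ when $\rho$ is large. On the other hand, put $s=\theta_{\max}/(N\alpha)$. By symmetry, $p_1$ and $p_{K+1}$ have a common value $p$, and \eqref{eq:p}--\eqref{eq:q} give
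\begin{equation*}
\bar D_1=s^2p^4,\qquad\bar I_1=s^2p^4q_1\ge s^2p^6 .
\end{equation*}
Thus $\bar\gamma_1\le p^{-2}\le(1+s)^2$, and $\limsup\bar R_1\le1$.

The failure persists under the path-loss law of~\cite{sere}. Use single-antenna BSs, keep the first user next to the first BS, and move all other nodes away from this pair and from each other. For fixed $N$, the gains converge to those above. Then $R_1$ converges to the value above by \eqref{eq:crude} and dominated convergence. So does $\bar R_1$, because the solution of \eqref{eq:p}--\eqref{eq:q} is bounded and unique, and hence continuous in the gains. It remains to choose the distances large enough for each $N$.

\section{Conclusion}

This paper gave an elementary proof of the RZF rate approximation of~\cite{sere}, with error $O(N_{\min}^{-1/2})$ under (A1) and (A2). The signal, interference and power terms are all read from one inverse matrix per subnetwork. One block inversion gives their equations, and one family of deterministic weights shows that these equations are stable.

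\begin{thebibliography}{99}
\bibitem{wang2023} J. Wang, L. Dai, L. Yang, and B. Bai, ``Clustered cell-free networking: A graph partitioning approach,'' \emph{IEEE Trans. Wireless Commun.}, vol.~22, no.~8, pp.~5349--5364, 2023.
\bibitem{peel2005} C. Peel, B. Hochwald, and A. Swindlehurst, ``A vector-perturbation technique for near-capacity multiantenna multiuser communication---Part I: Channel inversion and regularization,'' \emph{IEEE Trans. Commun.}, vol.~53, no.~1, pp.~195--202, 2005.
\bibitem{hln2007} W. Hachem, P. Loubaton, and J. Najim, ``Deterministic equivalents for certain functionals of large random matrices,'' \emph{Ann. Appl. Probab.}, vol.~17, no.~3, pp.~875--930, 2007.
\bibitem{hln2008} W. Hachem, P. Loubaton, and J. Najim, ``A CLT for information-theoretic statistics of Gram random matrices with a given variance profile,'' \emph{Ann. Appl. Probab.}, vol.~18, no.~6, pp.~2071--2130, 2008.
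\bibitem{wagner2012} S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.~4509--4537, 2012.
\bibitem{sere} P. Niu, H. Hao, H. Wu, and J. Wang, ``SERE: A stabilized element-wise method for downlink rate estimation in clustered cell-free networks,'' arXiv:2605.17297, 2026.
\bibitem{bigot2024} J. Bigot, I.-M. Dabo, and C. Male, ``High-dimensional analysis of ridge regression for non-identically distributed data with a variance profile,'' arXiv:2403.20200.
\bibitem{aek2017} J. Alt, L. Erd\H{o}s, and T. Kr\"uger, ``Local law for random Gram matrices,'' arXiv:1606.07353.
\bibitem{louart} C. Louart, ``Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control,'' arXiv:2109.02644.
\bibitem{ekyy2013} L. Erd\H{o}s, A. Knowles, H.-T. Yau, and J. Yin, ``Delocalization and diffusion profile for random band matrices,'' arXiv:1205.5669.
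\bibitem{qve} O. Ajanki, L. Erd\H{o}s, and T. Kr\"uger, ``Quadratic vector equations on complex upper half-plane,'' arXiv:1506.05095.
\bibitem{thompson1963} A. C. Thompson, ``On certain contraction mappings in a partially ordered vector space,'' \emph{Proc. Amer. Math. Soc.}, vol.~14, pp.~438--443, 1963.
\bibitem{fhs} R. Froese, D. Hasler, and W. Spitzer, ``Absolutely continuous spectrum for the Anderson model on a tree: A geometric proof of Klein's theorem,'' arXiv:math-ph/0511050.
\bibitem{klw} M. Keller, D. Lenz, and S. Warzel, ``Absolutely continuous spectrum for random operators on trees of finite cone type,'' arXiv:1108.0057.
\end{thebibliography}

\appendices

\section{The Proof of Lemma~\ref{lem:approx}}\label{app:approx}

Fix $i$ and let $\mathbf z$ be the $i$-th row of $\mathbf Z$. Its entries are independent $\mathcal{CN}(0,s_{ij})$ variables, $z_i=0$, and the $i$-th column of $\mathbf Z$ is $-\mathbf z^\dagger$. Delete row and column $i$ from $\mathbf I+\mathbf Z$, invert, and reinsert a zero row and column. The resulting matrix $\mathbf T'$ is independent of $\mathbf z$, and $\|\mathbf T'\|\le1$. With $\mathbf e_i$ the $i$-th unit column vector, block inversion gives
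\begin{gather}
1/a_i=1+\mathbf z\mathbf T'\mathbf z^\dagger,\label{eq:schur}\\
\mathbf T=\mathbf T'+a_i(\mathbf e_i+\mathbf T'\mathbf z^\dagger)(\mathbf e_i^\dagger-\mathbf z\mathbf T').\label{eq:rank}
\end{gather}
Thus row $i$ of $\mathbf T$ is $a_i(\mathbf e_i^\dagger-\mathbf z\mathbf T')$, and the $i$-th entry of $\mathbf z\mathbf T'$ is zero. Let $\mathbf E=\diag(\chi_j)$, so that $b_j=[\mathbf T\mathbf E\mathbf T^\dagger]_{jj}$. Then
\begin{equation}\label{eq:row}
b_i=a_i^2\bigl(\chi_i+\mathbf z\mathbf T'\mathbf E\mathbf T'^{\dagger}\mathbf z^\dagger\bigr).
\end{equation}

Let $(\mathbf B,\mathbf B')$ be either $(\mathbf T,\mathbf T')$ or $(\mathbf T\mathbf E\mathbf T^\dagger,\mathbf T'\mathbf E\mathbf T'^{\dagger})$. The difference $\mathbf B-\mathbf B'$ has norm at most $2$ and, by \eqref{eq:rank}, rank at most $2$. Its trace norm is therefore at most $4$, so $\sum_j|B_{jj}-B'_{jj}|\le4$. Applying \eqref{eq:quad} conditionally on $\mathbf B'$, we obtain
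\begin{equation*}
\Bigl\|\mathbf z\mathbf B'\mathbf z^\dagger-\sum_js_{ij}B_{jj}\Bigr\|_{L^2}
\le\frac{\theta_{\max}(\sqrt{K+N}+4)}{N\alpha}.
\end{equation*}
The right side is at most $CN^{-1/2}$. The first choice of $\mathbf B$ turns \eqref{eq:schur} into \eqref{eq:a}, and the second turns \eqref{eq:row} into \eqref{eq:b}.

\section{The Proof of Lemma~\ref{lem:stable}}\label{app:stable}

By \eqref{eq:c}, the continuous map $\mathbf u\mapsto\bigl(1/(1+\sum_js_{ij}u_j)\bigr)_i$ sends $[c,1]^{K+N}$ into itself. Brouwer's theorem gives a solution $\mathbf p$ of \eqref{eq:p} in this cube. Define the weights $w_{ij}=p_is_{ij}p_j\ge0$. Equation \eqref{eq:p} says that
\begin{equation}\label{eq:w}
p_i+\sum_jw_{ij}=1,\quad\text{so}\quad\sum_jw_{ij}\le1-c.
\end{equation}
For finite numbers $x_i\ge0$, looking at the largest one gives the maximum principle
\begin{equation}\label{eq:max}
x_i\le\sum_jw_{ij}x_j+\delta\ \ \forall i\quad\Longrightarrow\quad\max_ix_i\le\delta/c.
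\end{equation}

\emph{The first equation.} Put $r_i=a_i/p_i$ and multiply \eqref{eq:a} by $p_i$:
\begin{equation}\label{eq:ratio}
1/r_i=\Bigl(p_i\cdot1+\sum_jw_{ij}r_j\Bigr)+p_i\varepsilon_i .
\end{equation}
By \eqref{eq:w}, the bracket is a convex combination of $1$ and the $r_j$. Both the bracket and $1/r_i=p_i/a_i$ are at least $p_i\ge c$. Consider
\begin{equation*}
f(x)=\max\{x,1/x\}-1,\qquad x>0.
\end{equation*}
This function is convex, is $c^{-2}$-Lipschitz on $[c,\infty)$, and satisfies $f(1)=0$ and $f(1/x)=f(x)\ge|x-1|$. Applying it to \eqref{eq:ratio} and using Jensen's inequality, we get
\begin{equation*}
f(r_i)=f(1/r_i)\le\sum_jw_{ij}f(r_j)+c^{-2}|\varepsilon_i| .
\end{equation*}
Each $f(r_i)$ lies in $L^2$, since $r_i\le1/c$ and, by \eqref{eq:ratio}, $1/r_i\le1/c+|\varepsilon_i|$. The weights are deterministic, so we may take $L^2$ norms and apply \eqref{eq:max} to $x_i=\|f(r_i)\|_{L^2}$. This gives
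\begin{equation*}
\|a_i-p_i\|_{L^2}\le\|f(r_i)\|_{L^2}\le c^{-3}\max_j\|\varepsilon_j\|_{L^2},
\end{equation*}
and hence $a_i\simeq p_i$ by Lemma~\ref{lem:approx}. Any positive solution of \eqref{eq:p} has entries at most $1$ and satisfies \eqref{eq:a} with zero errors. By the same bound, it equals $\mathbf p$.

\emph{The second equation.} Dividing \eqref{eq:q} by $p_i$ gives
\begin{equation*}
q_i/p_i=p_i\chi_i+\sum_jw_{ij}\,(q_j/p_j).
\end{equation*}
By \eqref{eq:w}, this linear system has a unique solution, given by a Neumann series with nonnegative terms. The series shows that $p_i\chi_i\le q_i/p_i\le1/c$, which gives the stated bounds on $q_i$.

Finally, $\chi_i+\sum_js_{ij}b_j\le1/c$ and $|a_i^2-p_i^2|\le2|a_i-p_i|$, so \eqref{eq:b} implies $b_i\simeq p_i^2(\chi_i+\sum_js_{ij}b_j)$. Subtracting \eqref{eq:q} and dividing by $p_i\ge c$ gives
\begin{equation*}
\frac{b_i-q_i}{p_i}\simeq\sum_jw_{ij}\,\frac{b_j-q_j}{p_j}.
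\end{equation*}
Applying \eqref{eq:max} to $x_i=\|b_i-q_i\|_{L^2}/p_i$ proves $b_i\simeq q_i$.

\end{document}
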